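# Limit points of a derivative-free interior point method: counterexamples and a sharp range of penalty exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns LOG-DFL, the derivative-free method of Brilli, Liuzzi and Lucidi that treats inequality constraints by a logarithmic barrier and equality constraints by a penalty with exponent $\nu$. Its convergence theory covers only the iterations at which the penalty-barrier parameter $\epsilon\in(0,1)$ is reduced. We show that the other iterates can accumulate at non-KKT points where the active constraint gradients are linearly independent. For every choice of the parameters, this happens on some $C^\infty$ problem with four bounded variables and one linear inequality. For analytic problems the answer depends on $\nu$. Assume that the stepsize tolerance $\epsilon^p$ in the updating rule satisfies $p(\nu-1)>2$. If $\nu\le3/2$ or $\nu\ge3$, the failure occurs on a polynomial problem of degree three in six variables, from an open set of starting points. If $3/2<\nu<3$ and the free last step of the method is used for a short coordinate poll, then on every analytic problem whose limit points satisfy the Mangasarian–Fromovitz condition, all limit points are KKT points. The counterexamples withstand this poll, so the range $(3/2,3)$ is exact for this version of the method.

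**Key words.** Derivative-free optimization, interior point methods, penalty methods, limit points, counterexamples

## 1. Introduction

The subject of this paper is the black-box problem

$$
\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad x\in X=\{x\in\mathbb R^n:l\le x\le u\},\tag{1.1}
$$

where $f$, $g=(g_1,\dots,g_m)$ and $h=(h_1,\dots,h_q)$ are continuously differentiable and the bounds $l<u$ are finite. The inequalities $g(x)\le 0$ are unrelaxable, so the iterates must stay in $\mathring{\mathcal S}=\{x:g(x)<0\}$. Algorithm LOG-DFL of Brilli, Liuzzi and Lucidi [6] performs coordinate linesearches on the merit function

$$
P(x;\epsilon)=f(x)-\epsilon\sum_{\ell=1}^m\log[-g_\ell(x)]+\frac1\epsilon\sum_{j=1}^q|h_j(x)|^\nu,\qquad\nu>1,
$$

which is set to $+\infty$ outside $\mathring{\mathcal S}$. It reduces $\epsilon$ when all stepsizes are below both $\epsilon^p$ and the square of the smallest $|g_\ell|$.

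The two convergence theorems of [6] differ in scope. For fixed $\epsilon$, the conclusion is that every limit point of the iterates is stationary for $P$ [6, Theorem 3.4]. This is the type of guarantee that linesearch methods have for bound constraints [9]. For problem (1.1), the conclusion covers only the subsequence of iterations at which $\epsilon$ is reduced [6, Theorem 4.4]. The same restriction appears in the earlier sequential penalty method [7], and it is stated explicitly for the later methods LOG-DS [5] and MADS-PIP [3]. To our knowledge, it was not known whether the restriction is needed.

We study two versions of LOG-DFL, both instances of the scheme in [6], with initial parameter $\epsilon_0<1$. The last step of that scheme may select any point that does not increase $P$. The *plain* version does nothing there. The *probing* version polls the coordinate directions with a short explicit step. In some results we assume

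$$
p(\nu-1)>2,\tag{1.2}
$$

which is automatic for $\nu\ge3$ and otherwise only makes the updating test more demanding. We prove the following.

- **The restriction is needed (Theorem 5.2).** For all parameter values, there is a $C^\infty$ problem with one linear inequality and no equality on which both versions have a segment of nonstationary limit points.
- **It is needed for polynomial problems if $\nu\le3/2$ or $\nu\ge3$ (Theorem 4.5).** For such $\nu$ and all parameter values satisfying (1.2), there is a problem of degree three on which both versions have a nonstationary limit point, from an open set of starting points. For $\nu\le3/2$ its constraints are linear.
- **It can be removed for analytic problems if $3/2<\nu<3$ (Theorem 3.5).** Under (1.2) and the constraint qualification of [6] at the limit points, all limit points of the probing version are stationary.

In both counterexamples the active constraint gradients are linearly independent at every limit point.

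The numbers $3/2$ and $3$ come from using one parameter for two different terms. The barrier creates valleys of width $\epsilon$, and the penalty creates valleys of width $\epsilon^{1/(\nu-1)}$. Put

$$
\sigma(\epsilon)=\max\{\epsilon,\epsilon^{1/(\nu-1)}\},\qquad\omega(\epsilon)=\min\{\epsilon,\epsilon^{1/(\nu-1)}\}.
$$

Roughly, a reduction of $\epsilon$ allows $P$ to decrease by $\sigma$. With this allowance, sufficient decrease lets a variable travel a unit distance in $1/\sigma$ iterations. Near a nonstationary point, a coordinate search in the narrower valley may gain only $\omega$ per iteration. An excursion through such a point is therefore affordable when $\omega/\sigma\lesssim\sigma$, and $\omega\le\sigma^2$ holds exactly when $\nu\le3/2$ or $\nu\ge3$.

The closest earlier examples are those of Powell [11], for exact coordinate minimization, and of Audet [2], for pattern search. They exhibit nonstationary limit points for methods that minimize a fixed function without a sufficient decrease condition. Here sufficient decrease is enforced, and the failure is caused by the variation of $\epsilon$. Nonconvergent central paths are constructed in [4], and nonconvergent sequences for a method with a vanishing smoothing parameter in [12]. Those examples concern the uniqueness of the limit point. The ill-conditioning of barrier and penalty functions is classical [10]. The contrast between smooth and analytic functions for descent methods rests on the work of Łojasiewicz [8]; see [1], whose spiral example influenced Section 5. The example of Section 4 is modelled on the relaxation oscillations of slow-fast dynamical systems.

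Section 2 recalls the algorithm and two of its basic properties. Section 3 contains the positive result. Sections 4 and 5 present the polynomial and the smooth counterexample, and Section 6 concludes. Two technical proofs are postponed to Appendix A.

## 2. Notation and preliminary results

Let $D=\{\pm e^1,\dots,\pm e^n\}$ be the set of coordinate directions. For $x\in X$, let $D(x)$ be the cone of feasible directions of $X$ at $x$. It is generated by $D\cap D(x)$. The Lagrangian is $L(x,\lambda,\mu)=f(x)+\lambda^Tg(x)+\mu^Th(x)$.

**Definition 2.1** (see [6]). A feasible point $x$ is *stationary* if there are $\lambda\ge0$ and $\mu$ with $\lambda^Tg(x)=0$ and $\nabla_xL(x,\lambda,\mu)^Td\ge0$ for all $d\in D(x)$. A point $x\in X$ satisfies the *MFCQ* if

- (a) no $\mu\ne0$ satisfies $\big(\sum_j\mu_j\nabla h_j(x)\big)^Td\ge0$ for all $d\in D(x)$;
- (b) some $d\in D(x)$ satisfies $\nabla h_j(x)^Td=0$ for all $j$, and $\nabla g_\ell(x)^Td<0$ whenever $g_\ell(x)\ge0$.

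At a feasible point, the MFCQ follows from the *LICQ*, that is, linear independence of the gradients of all active constraints, bounds included.

For given $\epsilon$, a step $\beta>0$ along $d\in D$ is *acceptable* at $y$ if

$$
y+\beta d\in X\quad\text{and}\quad P(y+\beta d;\epsilon)\le P(y;\epsilon)-\gamma\beta^2 .
$$

We also put $w(y;\epsilon)=\min\{\epsilon^{1/(\nu-1)},|g_1(y)|,\dots,|g_m(y)|\}$.

> **Algorithm LOG-DFL.**
>
> **Data.** $x_0\in X\cap\mathring{\mathcal S}$; $\epsilon_0,\theta,\delta\in(0,1)$; $\gamma>0$; $p>1$; $\tilde\alpha_0^i>0$ and $d_0^i=e^i$ for $i=1,\dots,n$.
>
> **For** $k=0,1,\dots$, with acceptability referring to $\epsilon_k$:
>
> **Step 1.** Set $y_k^1=x_k$. For $i=1,\dots,n$, try $d=d_k^i$ and then $d=-d_k^i$. Let $b$ be the largest step with $y_k^i+bd\in X$. The direction $d$ succeeds if $\alpha=\min\{\tilde\alpha_k^i,b\}$ is acceptable at $y_k^i$.
> - At the first success, replace $\alpha$ by $\min\{\alpha/\delta,b\}$ as long as $\alpha<b$ and the new step is acceptable at $y_k^i$. Set $\alpha_k^i=\tilde\alpha_{k+1}^i=\alpha$ and $d_{k+1}^i=d$.
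> - If both directions fail, set $\alpha_k^i=0$, $\tilde\alpha_{k+1}^i=\theta\tilde\alpha_k^i$ and $d_{k+1}^i=d_k^i$.
> - Set $y_k^{i+1}=y_k^i+\alpha_k^id_{k+1}^i$.
>
> **Step 2.** Let $\Delta_k=\max_i\max\{\tilde\alpha_k^i,\alpha_k^i\}$ and $(g_{\min})_k=\min_{i,\ell}|g_\ell(y_k^i)|$. If $\Delta_k\le\min\{\epsilon_k^p,(g_{\min})_k^2\}$, set $\epsilon_{k+1}=\theta\epsilon_k$. Otherwise set $\epsilon_{k+1}=\epsilon_k$.
>
> **Step 3 (plain).** Set $x_{k+1}=y_k^{n+1}$.
>
> **Step 3 (probing).** Let $\beta_k=w(y_k^{n+1};\epsilon_k)/|\log\epsilon_k|$. Among the points $y_k^{n+1}+\beta_kd$, $d\in D$, for which $\beta_k$ is acceptable, let $x_{k+1}$ minimize $P(\cdot;\epsilon_k)$. If there is none, set $x_{k+1}=y_k^{n+1}$.

In [6] the first trial step may be any feasible step up to $\tilde\alpha_k^i$. We take the longest one allowed by the bounds, and discard it if it leaves $\mathring{\mathcal S}$. Probing costs at most $2n$ evaluations per iteration.

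Let $K=\{k:\epsilon_{k+1}<\epsilon_k\}$. A *stage* is a maximal block of iterations with the same $\epsilon$. A *move* is a nonzero step taken in Step 1 or Step 3. Every move is acceptable. An iteration contains at most $n+1$ moves, and at most two in any one variable. The points $y_k^i$ and $x_{k+1}$ are the points *visited* by iteration $k$. Tentative stepsizes never exceed $\bar\alpha=\max_i\max\{\tilde\alpha_0^i,u_i-l_i\}$.

The first proposition relates the stepsizes to the slope of $P$.

**Proposition 2.2.** Fix $k$, $i$, $d=\pm e^i$ and $s>0$, and let $b>0$ be as in Step 1. Suppose that $\Sigma=\{y_k^i+\beta d:|\beta|\le s\}\cap X$ lies in $\mathring{\mathcal S}$.

- (i) If $\nabla P^Td\le-\gamma s$ on $\Sigma$ and $\tilde\alpha_k^i\le s$, the linesearch moves along $d$ by at least $\min\{\delta s,b\}$.
- (ii) If the slope condition in (i) persists in the following iterations and no move along $-d$ occurs, then the variable reaches its bound or makes such a move after at most $\lceil\log_{1/\theta}\max\{1,\tilde\alpha_k^i/s\}\rceil$ failures.
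- (iii) If $s=2\Delta_k/\delta\le b$, then $\nabla P^Td>-\gamma s$ at some point of $\Sigma$. This point is within $(n+2/\delta)\Delta_k$ of $x_k$.

*Proof.* In (i), all steps up to $\min\{s,b\}$ along $d$ are acceptable, and no step up to $s$ along $-d$ is. So $d$ succeeds, and the expansion stops either at $b$ or on rejecting a step longer than $s$. For (ii), a tentative stepsize larger than $s$ either yields a move of length at least $\min\{s,b\}$ or is multiplied by $\theta$. If (iii) were false, (i) would give $\alpha_k^i\ge2\Delta_k$. ∎

The second proposition is a quantitative form of [6, Proposition 4.1]. It shows in particular that $K$ is infinite and $\epsilon_k\to0$.

**Proposition 2.3.** Let $B\ge1$. Suppose that $|f|,|g_\ell|\le B$ on $X$, and that $P\le B$ at the first point of a stage. Then the length of the stage is bounded by a number that depends only on $B$, $\epsilon$, $X$, $m$ and the algorithm parameters.

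*Proof.* We have $P\ge-B-m\log B$, so the sum of the squared lengths of the moves is bounded. Since $(\tilde\alpha_{k+1}^i)^2\le\theta^2(\tilde\alpha_k^i)^2+(\alpha_k^i)^2$, the sum of $\Delta_k^2$ over the stage is bounded too. Moreover, $P\le B$ gives $|g_\ell|\ge\underline g:=\exp(-(2B+m\log B)/\epsilon)$ at all visited points. Every iteration of the stage except the last has $\Delta_k>\min\{\epsilon^p,\underline g^2\}$, and the bound follows. ∎

## 3. Analytic problems with $3/2<\nu<3$

Throughout this section, $f,g,h$ are real analytic on an open set containing $X$, condition (1.2) holds, and every limit point of $\{x_k\}$ satisfies the MFCQ. The letter $C$ denotes constants independent of $k$ and $\epsilon$, and $\sigma_k=\sigma(\epsilon_k)$. Define

$$
\lambda_\ell(x;\epsilon)=\frac{\epsilon}{|g_\ell(x)|},\qquad
\mu_j(x;\epsilon)=\frac\nu\epsilon\,\mathrm{sgn}(h_j(x))\,|h_j(x)|^{\nu-1},\qquad
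\Lambda=1+\|\lambda\|_1+\|\mu\|_1 .
$$

Then $\nabla P(x;\epsilon)=\nabla_xL(x,\lambda,\mu)$. We also put $\chi=\min\{1,\nu-1\}$.

### 3.1. Convergence analysis

We first show that $\nabla P$ varies little over distances that are small compared with $w$.

**Proposition 3.1.** Let $x\in X\cap\mathring{\mathcal S}$ and $y\in X$ satisfy $\|y-x\|\le s\,w(x;\epsilon)$, with $s\le1/C$. Then $y\in\mathring{\mathcal S}$ and

$$
\|\nabla P(y;\epsilon)-\nabla P(x;\epsilon)\|\le Cs^\chi\Lambda(x;\epsilon).
$$

*Proof.* By Lipschitz continuity, $|g_\ell(y)-g_\ell(x)|\le Cs|g_\ell(x)|$. Hence $y\in\mathring{\mathcal S}$, and $\lambda_\ell$ changes by at most $Cs\lambda_\ell$.

Next, $\mu_j=\varphi(h_j/\epsilon^{1/(\nu-1)})$ with $\varphi(a)=\nu\,\mathrm{sgn}(a)|a|^{\nu-1}$. The argument of $\varphi$ changes by at most $Cs$, and

$$
|\varphi(a')-\varphi(a)|\le C|a'-a|^\chi(1+|\varphi(a)|)\qquad\text{for }|a'-a|\le1 .
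$$

Finally, the gradients of $f,g,h$ change by at most $Cs$. ∎

The next statement is the usual Fritz John argument, as in [6].

**Proposition 3.2.** Let $x^j\in X\cap\mathring{\mathcal S}$ converge to a point $\bar x$ that satisfies the MFCQ, and let $\epsilon^j\to0$. Suppose that

$$
\liminf_{j\to\infty}\frac{\nabla P(x^j;\epsilon^j)^Td}{\Lambda(x^j;\epsilon^j)}\ge0\qquad\text{for all }d\in D\cap D(\bar x).
$$

Then $\Lambda(x^j;\epsilon^j)$ is bounded and $\bar x$ is stationary.

*Proof.* Let $(\bar\lambda_0,\bar\lambda,\bar\mu)\ne0$ be any limit point of $(1,\lambda,\mu)/\Lambda$. Then $\bar\lambda\ge0$, and $\bar\lambda_\ell=0$ whenever $g_\ell(\bar x)<0$. Also,

$$
\Big(\bar\lambda_0\nabla f(\bar x)+\sum_\ell\bar\lambda_\ell\nabla g_\ell(\bar x)+\sum_j\bar\mu_j\nabla h_j(\bar x)\Big)^Td\ge0\qquad\text{for all }d\in D(\bar x).
$$

If $\bar\lambda_0=0$, then (b) gives $\bar\lambda=0$ and (a) gives $\bar\mu=0$, which is impossible. So every such limit point has $\bar\lambda_0>0$, and $\Lambda$ is bounded. Boundedness of $\mu$ gives $h(\bar x)=0$. Dividing by $\bar\lambda_0$ proves stationarity. ∎

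We now measure the accuracy reached when $\epsilon$ is reduced. Write $\Lambda_k=\Lambda(x_k;\epsilon_k)$.

**Proposition 3.3.** For large $k\in K$ and every $d\in D$ with $x_k+(2\Delta_k/\delta)d\in X$,

$$
\nabla P(x_k;\epsilon_k)^Td\ge-C\sigma_k\Lambda_k.\tag{3.1}
$$

Moreover, $\{\Lambda_k\}_{k\in K}$ is bounded.

*Proof.* For $k\in K$, Step 2 gives $\Delta_k\le\epsilon_k^p$ and $\Delta_k\le\epsilon_k^{p/2}(g_{\min})_k$. By (1.2),

$$
\Delta_k\le\epsilon_k^{1/(\nu-1)}\,w(x_k;\epsilon_k).\tag{3.2}
$$

The points $x_k$ and $y_k^i$ have the same $i$th component, and $\epsilon^{\chi/(\nu-1)}=\sigma(\epsilon)$. So (3.1) follows from Propositions 2.2(iii) and 3.1. Proposition 3.2 then applies to every convergent subsequence of $\{x_k\}_{k\in K}$, which gives the boundedness. ∎

Analyticity enters only through the following bound.

**Proposition 3.4.** For small $\epsilon$, the total decrease of $P$ over the stage with parameter $\epsilon$ is at most $C\sigma(\epsilon)|\log\epsilon|$.

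*Proof.* For $k\in K$, boundedness of $\Lambda_k$ gives

$$
\epsilon_k/C\le|g_\ell(x_k)|\le C,\qquad|h_j(x_k)|\le C\epsilon_k^{1/(\nu-1)}.
$$

By (3.2) and the definition of $\beta_k$, we have $\|x_{k+1}-x_k\|=o(w(x_k;\epsilon_k))$. So the same estimates hold at $x_{k+1}$, and

$$
|P(x_{k+1};\epsilon')-f(x_k)|\le C\sigma_k|\log\epsilon_k|\qquad\text{for }\epsilon'\in\{\epsilon_k,\epsilon_{k+1}\}.
$$

Let $k<k'$ be consecutive elements of $K$, and let $R\ge0$ be the decrease over the stage that ends at $k'$. Then

$$
|R-f(x_k)+f(x_{k'})|\le C\sigma_{k'}|\log\epsilon_{k'}|.\tag{3.3}
$$

The right-hand side is summable over $k'\in K$. Hence the bounded sequence $\{f(x_k)\}_{k\in K}$ converges to some $\bar f$.

Now regard the bounds as further inequality constraints. If $\partial_iP(x_k;\epsilon_k)>C\sigma_k\Lambda_k$, then by (3.1) the $i$th variable is within $2\Delta_k/\delta$ of its lower bound. We give that bound the multiplier $\partial_iP(x_k;\epsilon_k)$. We treat upper bounds symmetrically and give all other bounds the multiplier zero.

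All multipliers are then bounded. The gradient of the Lagrangian, the complementarity products and $h(x_k)$ are all $O(\sigma_k)$. Lemma A.1 yields $|f(x_k)-\bar f|\le C\sigma_k$ for large $k\in K$, and (3.3) completes the proof. ∎

We can now extend the convergence theorem to all iterations.

**Theorem 3.5.** Let $3/2<\nu<3$ and let (1.2) hold. Let $f,g,h$ be real analytic on an open set containing $X$, and let $\{x_k\}$ be generated by the probing version. If every limit point of $\{x_k\}$ satisfies the MFCQ, then every limit point of $\{x_k\}$ is stationary.

*Proof.* Suppose that a limit point $\bar x$ is not stationary. By Proposition 3.2 there are $\varrho,c>0$ with the following property. For small $\epsilon$ and every $x\in X\cap\mathring{\mathcal S}$ with $\|x-\bar x\|\le3\varrho$, some $d\in D\cap D(\bar x)$ satisfies

$$
x+\varrho d\in X,\qquad\nabla P(x;\epsilon)^Td\le-c\Lambda(x;\epsilon).
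$$

By (3.1), for large $k\in K$ the point $x_k$ lies outside this ball of radius $3\varrho$.

Let $k$ be large and let $y_k^{n+1}$ lie in the ball. By Proposition 3.1 with $s=1/|\log\epsilon_k|$, the slope along the corresponding $d$ is at most $-c\Lambda/2$ over the whole probing step. That step is therefore acceptable. The definitions of $\Lambda$ and $w$ give $\Lambda w\ge\omega$, so Step 3 decreases $P$ by at least

$$
\frac{c\,\omega(\epsilon_k)}{2|\log\epsilon_k|}.\tag{3.4}
$$

Choose a large $k$ with $\|x_k-\bar x\|\le\varrho$, and let $k+N$ be the first later index with $\|x_{k+N}-\bar x\|>2\varrho$. None of the indices $k,\dots,k+N-1$ belongs to $K$. So these iterations lie in one stage, with parameter $\epsilon$.

By Proposition 3.4, the squared lengths of their moves sum to at most $C\sigma|\log\epsilon|$. In particular, all the points they visit lie in the ball. Comparing (3.4) with Proposition 3.4 gives $N\le C\sigma|\log\epsilon|^2/\omega$. The Cauchy–Schwarz inequality then gives

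$$
\varrho^2\le(n+1)N\cdot C\sigma|\log\epsilon|\le C\,\frac{\sigma^2}{\omega}\,|\log\epsilon|^3 .
$$

For $3/2<\nu<3$, the ratio $\sigma^2/\omega$ is a positive power of $\epsilon$. Letting $k\to\infty$ gives a contradiction. ∎

## 4. A polynomial problem for $\nu\le3/2$ and $\nu\ge3$

In this section (1.2) holds, and either $\nu\le3/2$ (*Case I*) or $\nu\ge3$ (*Case II*). Thus $\omega\le\sigma^2$. All statements apply to both versions of Step 3.

The problem has variables $x=(t_1,t_2,r,r',z,z')$. The pairs $(r,r')$ and $(z,z')$ lie in narrow valleys and move slowly. After each reduction of $\epsilon$, the variable $r$ lags behind its new equilibrium. This lag drives $t=(t_1,t_2)$ from $(0,0)$ to $(1,1)$, and $t$ later returns through $(0,1)$. On the outward trip there is a descent direction along the valley of $(z,z')$, but the trip ends before the algorithm can exploit it.

Define two convex functions $\Psi$ and $\Phi$ as follows, with a constant $A$ to be chosen.

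| | $\Psi(\rho)$ | $\Phi(v)$ | $v^*$ |
|---|---|---|---|
| Case I | $\rho-1-\log\rho$ | $\lvert v\rvert^\nu$ | $0$ |
| Case II | $A^\nu(\lvert\rho\rvert^\nu-\nu\rho+\nu-1)$ | $v-1-\log v$ | $1$ |

Both have minimum value zero, attained at $\rho=1$ and $v=v^*$. Put

$$
\rho_0=1/\sigma(\theta),\qquad\zeta=(\rho_0-1)/7,\qquad\rho_1=1+5\zeta,\qquad\rho_2=1+2\zeta,
$$

$$
E=\max_{|v-v^*|\le1/2}\Phi\big(v/\omega(\theta)\big),\qquad Z=\sqrt{4+2E},\qquad H=Z^2+4E+2 .
$$

Choose $\rho_-\in(0,1/4]$ and $\rho_+>\rho_0+\zeta+1$ such that

$$
\Psi(2\rho_-)>H+1,\qquad\Psi(\rho_+-1)>\Psi(\rho_0+\zeta)+H.\tag{4.1}
$$

For the first inequality, take $\rho_-$ small in Case I, and take $\rho_-=1/4$ and $A$ large in Case II. Let $X=[0,1]^2\times[-B,B]^4$ with $B=\rho_++Z+3$.

Three more constants are fixed in this order: $\kappa\in(0,1/4]$ small, $M$ large, and $\eta>0$ small. In this section and in the proof of Proposition 4.1, constants denoted by $c$ or $C$, with or without subscripts, and those hidden in $O(\kappa)$, are independent of $\kappa$, $M$, $\eta$ and $\epsilon$. With $a_i=\Psi'(\rho_i)$, define

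$$
G=1-\kappa(t_1+t_2),\qquad\psi=t_1(1-t_2),\qquad f_0=\kappa r(a_1t_1+a_2t_2)+\kappa^2\psi z+z^2 .
$$

In Case I the problem is given by

$$
f=f_0+rG,\qquad g=-\eta\,(r,\;G),\qquad h=M\,(r'-r,\;z'-z).\tag{4.2}
$$

In Case II it is given by

$$
f=f_0-\nu A^\nu rG+M(r'-r)+M(z'-z),\qquad g=-\eta\,(r'-r,\;z'-z),\qquad h=ArG.\tag{4.3}
$$

Introduce the scaled variables $\rho=r/\sigma$, $v_1=M(r'-r)/\omega$ and $v_2=M(z'-z)/\omega$. In both cases, up to a term independent of $x$,

$$
P=\sigma\Psi(\rho G)+f_0+\omega\Phi(v_1)+\omega\Phi(v_2).\tag{4.4}
$$

The stages will start in the set

$$
\Omega(\epsilon)=\{x\in X:\ |\rho-\rho_0|\le\zeta/2,\ \ |z|\le\sigma,\ \ \Phi(v_1)\le E,\ \ \Phi(v_2)\le E\},
$$

which has nonempty interior. We call a point *regular* if

$$
\rho_-\le\rho\le\rho_+,\qquad|z|\le Z\sigma,\qquad\Phi(v_1)\le2E,\qquad\Phi(v_2)\le2E .
$$

For large $M$, the last four components of a regular point are at distance at least $1$ from their bounds.

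At a regular point, $\min_\ell|g_\ell|$ is at most $\eta$ in Case I and at most $C\eta\omega$ in Case II. Hence, if $y_k^{n+1}$ is regular, the following limits hold as $\eta\to0$, uniformly in $\epsilon\le\epsilon_0$:

$$
\beta_k/\omega\to0,\qquad\text{and, if }k\in K,\qquad(\Delta_k/\omega)^\chi/\sigma\to0.\tag{4.5}
$$

Here $\chi=\min\{1,\nu-1\}$. Indeed, in Case I the two quantities are at most

$$
\min\{1,\eta/\omega\}/|\log\epsilon|\qquad\text{and}\qquad\min\{\epsilon^{p(\nu-1)-2},\,\eta^{2(\nu-1)}\epsilon^{-2}\}.
$$

In Case II they are at most $C\eta$ and $C\eta^2$.

### 4.1. Analysis of the iterates

We consider a stage that starts in $\Omega(\epsilon)$, with arbitrary tentative stepsizes. The linesearches may overshoot the bottom of a valley, so the oscillations across it could in principle grow. The first proposition excludes this. Its proof is in Appendix A.

**Proposition 4.1.** If all points visited in the stage before $y'$ are regular, then $\Phi(v_1),\Phi(v_2)\le2E$ at $y'$. Moreover, every move in $r,r',z,z'$ up to $y'$ has length at most $C_0\omega/M$.

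Next we describe the fast variables.

**Proposition 4.2.** From a regular point with $\rho\ge\rho_i+\zeta$, a move in $t_i$ is upward and has length at most $C_1\kappa\sigma$. During $J$ consecutive iterations that visit only such points, $t_i$ either reaches $1$ or increases by at least

$$
c_1\kappa\sigma\big(J-C_2|\log(\kappa\sigma)|\big).\tag{4.6}
$$

If $\rho\le\rho_i-\zeta$, the same holds with $t_i$ moving down toward $0$.

*Proof.* At a regular point, for any $t\in[0,1]^2$, formula (4.4) gives

$$
\partial_{t_i}P=\kappa\sigma\big[\rho\,(\Psi'(\rho_i)-\Psi'(\rho))+O(\kappa)\big].
$$

For small $\kappa$ and $\rho\ge\rho_i+\zeta$, this lies between $-C\kappa\sigma$ and $-c\kappa\sigma$. This gives the direction and the maximal length of the moves.

Apply Proposition 2.2(ii) with $s=c\kappa\sigma/\gamma$. Since tentative stepsizes are at most $\bar\alpha$, the first successful linesearch occurs within $C|\log(\kappa\sigma)|$ iterations. After any success the tentative stepsize is at most $Cs$, so later successes are at most $C$ iterations apart. Each success advances $t_i$ by at least $\delta s$ or brings it to $1$. The other case is symmetric. ∎

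Let $N=\lceil C_3/(\kappa\sigma)\rceil$, where $C_3\ge\max\{1,1/C_1\}$ is so large that (4.6) is at least $1$ for $J=N$. In the situation of Proposition 4.1, each of $r$ and $z$ varies over $N+1$ iterations by at most

$$
2(N+1)\,\frac{C_0\omega}{M}\le\frac{C\sigma}{\kappa M}\le\min\{1,\zeta/2\}\,\sigma,\tag{4.7}
$$

provided that $M$ is large. The first inequality is the point of the construction, and it uses $\omega\le\sigma^2$.

**Proposition 4.3.** All points visited in the stage are regular.

*Proof.* The initial point is regular. Suppose that $y'$ is the first point that is not, and that it is reached from $y$. By Proposition 4.1, the conditions on $v_1$ and $v_2$ hold at $y'$. We check the other two.

*The condition on $\rho$.* For small $\kappa$, the right-hand side of (4.4), divided by $\sigma$, lies between $\Psi(\rho)-1$ and $\Psi(\rho)+H-1$ at every regular point. Since $P$ does not increase, $\Psi(\rho)$ at a regular point exceeds its value at any earlier one by at most $H$.

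Comparison with the initial point and (4.1) gives $\rho<\rho_+-1$ at $y$. The variable $\rho$ starts above $1$ and changes by at most $C_0/M$ per move. If $\rho\le2\rho_-$ at $y$, then for large $M$ some earlier point had $\Psi(\rho)\le1$, which contradicts (4.1). Hence $2\rho_-<\rho<\rho_+-1$ at $y$, and $\rho\in[\rho_-,\rho_+]$ at $y'$.

*The condition on $z$.* During the first $N$ iterations, (4.7) gives $|z|\le2\sigma$. We claim that $\psi=0$ at every point visited from then on and before $y'$.

Suppose that $\rho\ge1+7\zeta/2$ at such a point. By (4.7), $\rho\ge\rho_2+\zeta$ throughout the preceding $N$ iterations and the current one up to that point. So $t_2=1$ by Proposition 4.2. Otherwise $\rho\le\rho_1-\zeta$ throughout the same period, and $t_1=0$. This proves the claim.

When $\psi=0$, a move in $z$ or $z'$ decreases $z^2+\omega\Phi(v_2)$, and other moves leave this quantity unchanged. Therefore $z^2\le4\sigma^2+2E\omega\le Z^2\sigma^2$ at $y'$.

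Thus $y'$ is regular, a contradiction. ∎

The next proposition shows that the updating test itself restores the initial configuration.

**Proposition 4.4.** The stage has more than $N$ iterations, and it ends at a point of $\Omega(\theta\epsilon)$ with $t=(0,0)$.

*Proof.* Let $k\in K$ be its last iteration. For $y$ within distance $c\,\omega/M$ of $x_k$, the partial derivatives of (4.4) in $r,r',z,z'$ differ from their values at $x_k$ by at most $C_M(\|y-x_k\|/\omega)^\chi$, where $C_M$ is independent of $\eta$ and $\epsilon$. By Proposition 2.2(iii) and (4.5), for small $\eta$ these four derivatives have modulus at most $\kappa\sigma$ at $x_k$.

The derivatives in $r'$ and $z'$ are $M\Phi'(v_1)$ and $M\Phi'(v_2)$. For large $M$ we obtain $|v_j-v^*|\le1/4$. Further,

$$
\partial_rP+\partial_{r'}P=\Psi'(\rho)+O(\kappa),\qquad\partial_zP+\partial_{z'}P=\kappa^2\psi+2z .
$$

For small $\kappa$, the first identity gives $|\rho-1|\le\zeta/(4\rho_0)$ at $x_k$.

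By (4.7), $\rho\ge1+6\zeta$ during the first $N+1$ iterations of the stage, so $k$ is not among them. Again by (4.7), $\rho\le1+\zeta=\rho_2-\zeta$ during iterations $k-N,\dots,k$. Proposition 4.2 gives $t=(0,0)$ at $x_k$ and at $x_{k+1}$. The second identity now gives $|z|\le\kappa\sigma$ at $x_k$.

By (4.5), $\|x_{k+1}-x_k\|/\omega$ tends to zero with $\eta$. So, for small $\kappa$ and $\eta$, the point $x_{k+1}$ satisfies

$$
|\rho-1|\le\zeta/(2\rho_0),\qquad|z|\le\sigma/\rho_0,\qquad|v_j-v^*|\le1/2 .
$$

Replacing $\epsilon$ by $\theta\epsilon$ divides $\sigma$ by $\rho_0$, multiplies $\rho$ by $\rho_0$, and divides $v_j$ by $\omega(\theta)$. Hence $x_{k+1}\in\Omega(\theta\epsilon)$. ∎

We are ready to state the main result of this section.

**Theorem 4.5.** Let $\nu\le3/2$ or $\nu\ge3$, and fix algorithm parameters satisfying (1.2). Let the problem be (4.2) or (4.3), respectively, with the constants chosen as above. For every $x_0\in\Omega(\epsilon_0)$ and for both versions of LOG-DFL, every limit point of $\{x_k\}$ is feasible and satisfies the LICQ, and some limit point is not stationary.

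*Proof.* By Proposition 4.4 and induction, every stage starts in the corresponding set $\Omega(\epsilon)$. All iterates are thus regular, so $(r,r',z,z')\to0$ and every limit point is feasible.

At a limit point, the gradients of the active components of $g$ and of the components of $h$ are nonzero multiples of $e_r$, $e_{r'}-e_r$ and $e_{z'}-e_z$. Here $e_r$ is the coordinate vector of $r$, and so on. Only bounds on $t$ can be active, so the LICQ holds.

Every stage after the first starts with $t=(0,0)$ and has $\rho\ge\rho_1+\zeta$ during its first $N$ iterations. Let $J=\lfloor1/(4C_1\kappa\sigma)\rfloor\le N$. After $J$ iterations, Proposition 4.2 gives $t_2\le1/2$. As $\sigma\to0$, the expression (4.6) tends to $c_1/(4C_1)>0$, so $t_1$ is bounded away from zero at that time. Hence some limit point $\bar x$ has $\psi>0$.

The direction $d=-(e_z+e_{z'})$ belongs to $D(\bar x)$ and is orthogonal to the gradients of all components of $g$ and $h$. For all multipliers, therefore, $\nabla_xL(\bar x,\lambda,\mu)^Td=-\kappa^2\psi<0$. ∎

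Together, Theorems 3.5 and 4.5 give the exact range of exponents.

**Corollary 4.6.** Fix algorithm parameters satisfying (1.2), and consider the probing version. The following are equivalent.

- (i) On every analytic problem and from every starting point, if all limit points satisfy the MFCQ, then all limit points are stationary.
- (ii) The same holds on every problem given by polynomials of degree at most three.
- (iii) $3/2<\nu<3$.

## 5. A smooth problem with one linear constraint

Without analyticity, the barrier alone produces nonstationary limit points. The objective can hold the iterates on a nearly flat plateau until $\epsilon$ is extremely small, and then release a decrease much larger than $\epsilon$. In this section $\nu>1$ and $p>1$ are arbitrary, and all statements again apply to both versions.

The variables are $x=(t,r,z,z')$, with $X=[-1,1]\times[0,1]\times[-10,10]^2$. There are no equalities, and

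$$
f=F(t,r)+\psi(t)z+z^2+z'-z,\qquad g=z-z',\qquad x_0=(-1,\,3/4,\,0,\,1).\tag{5.1}
$$

The function $\psi$ is $C^\infty$, vanishes for $|t|\ge1/2$, and satisfies $0<\psi\le1/4$ for $|t|<1/2$.

Let $\phi$ be a $C^\infty$ function equal to $0$ on $(-\infty,3/2]$ and to $1$ on $[2,\infty)$, with $\phi'>0$ in between. Set

$$
F(t,r)=\pi(r)+a\sum_{j\ge1}2^{-j^2}\big(2+(-1)^jt\big)\,\phi(2^jr),\qquad a>0 .
$$

Here $\pi$ is $C^\infty$, $\pi(0)=0$, and $0<\pi'(r)\le\pi_j$ for $0<r\le2^{1-j}$. The positive numbers $\pi_j$ will be chosen last. Such a function exists for any choice of them: take $\pi'(r)=\sum_j\tau_j\phi(2^{j+1}r)$ with positive $\tau_j$ decreasing fast enough. The series and all their derivatives converge uniformly on compact sets, so $f$ is $C^\infty$.

We take $a$ and $\psi$ small enough, and impose fixed upper bounds on the $\pi_j$, so that on $X$

$$
0\le F\le1,\qquad|\partial_tf|\le\gamma/2,\qquad0<\partial_rF\le\gamma r/10\ \text{ for }r>0.\tag{5.2}
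$$

The derivative $F_t=\partial_tF$ depends only on $r$. It is constant on each *plateau* $[2^{-j},1.5\cdot2^{-j}]$, with sign $(-1)^{j+1}$. On $(1.5\cdot2^{-j},2^{1-j})$ it is strictly monotone and has one zero $r_j$. Thus $(-1)^{j+1}F_t>0$ on $(r_{j+1},r_j)$.

### 5.1. Analysis of the iterates

Put $\xi=z'-z$. The quantity $P+\epsilon\log20=f+\epsilon\log(20/\xi)$ never increases, even when $\epsilon$ is reduced. It is bounded below, and initially it is less than $5$. This has three consequences.

- At all visited points $|z|\le3$ and $\xi\le6$, so $z$ and $z'$ stay at distance at least $1$ from their bounds.
- The lengths of the moves tend to zero.
- By Proposition 2.3, for every $\bar\epsilon>0$ there is a number $T(\bar\epsilon)$, independent of $\pi$, such that $\epsilon_k\le\bar\epsilon$ for $k\ge T(\bar\epsilon)$.

Define

$$
U=z^2+\xi-\epsilon\log(\xi/\epsilon),\qquad\Gamma=U/\epsilon .
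$$

Then $U\ge z^2+\xi/2$ and $P=F+\psi z+U-\epsilon\log\epsilon$. The next proposition controls the pair $(z,z')$.

**Proposition 5.1.** One iteration multiplies $\Gamma$ by at most $8/\theta$. Moreover, there are $\epsilon_*,\Gamma_*>0$, independent of $\pi$, such that the following holds for an iteration $k$ throughout which $\psi=0$.

- If $k\notin K$, then $\Gamma$ does not increase.
- If $k\in K$ and $\epsilon_k\le\epsilon_*$, then $\Gamma\le\Gamma_*$ at the start of iteration $k+1$.

*Proof.* Moves in $t$, $r$ and $z'$ do not increase $U$, and neither do moves in $z$ when $\psi=0$. Let a move in $z$ take $U$ to $U'>U$. Its length is at most the larger of the two values of $\xi$, hence at most $2U'$. So $U'\le U+U'/2$, that is, $U'\le2U$. A reduction of $\epsilon$ increases $U$ by

$$
(1-\theta)\epsilon\log(\xi/\epsilon)+\theta\epsilon\log\theta\le\xi/2\le U .
$$

This proves everything except the last assertion.

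Let $k\in K$. Then $\Delta_k\le\min\{\epsilon,\xi^2\}\le\xi\sqrt\epsilon$, with $\xi$ evaluated at $x_k$. When $\psi=0$,

$$
\partial_{z'}P=1-\epsilon/\xi,\qquad\partial_zP=2z-1+\epsilon/\xi .
$$

For small $\epsilon$, these expressions vary by at most $C(\epsilon\Delta_k/\xi^2+\Delta_k)\le C\epsilon$ within distance $(4+2/\delta)\Delta_k$ of $x_k$. Proposition 2.2(iii) gives $|1-\epsilon/\xi|\le C\epsilon$ and $|z|\le C\epsilon$ at $x_k$. Hence $\Gamma\le C$ at $x_k$, and $\Gamma\le2C/\theta$ at the start of the next iteration. ∎

We can now prove the last result of the paper.

**Theorem 5.2.** For any algorithm parameters, the numbers $\pi_j$ can be chosen so that, for both versions of LOG-DFL applied to (5.1), the set of limit points of $\{x_k\}$ is

$$
\{(t,0,0,0):|t|\le1\}.
$$

All these points satisfy the LICQ, and those with $|t|<1/2$ are not stationary.

*Proof.* *Motion of $r$.* By (5.2), $r$ never increases, and a move reduces it by at most one tenth. It cannot have a positive limit, by Proposition 2.2(ii). So $r\to0$.

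The variable $r$ enters the $j$th plateau at a value of at least $1.35\cdot2^{-j}$. A move from $r\in[1.2\cdot2^{-j},1.5\cdot2^{-j}]$ stays on the plateau, so its length is at most $\pi_j/\gamma$. The number of iterations spent on the $j$th plateau can therefore be made as large as we wish by reducing $\pi_j$.

*Motion of $t$.* By (5.2), moves in $t$ have length at most $1/2$. A move from $t=\pm1$ thus ends where $\psi=0$. Consequently, if $t=(-1)^j$, it stays there as long as $r\in[r_{j+1},r_j]$.

For $j\ge2$, let $k_j$ be the iteration in which $r$ first drops below $r_j$. Fix $r_j'\in(1.5\cdot2^{-j},r_j)$. Near $[r_j',r_j]$, the derivative $\partial_rF$ has a positive lower bound independent of $\pi$. On $[2^{-j},r_j']$, we have $(-1)^{j+1}F_t\ge b_j$ for some $b_j>0$ independent of $\pi$.

Apply Proposition 2.2(ii) first to $r$ and then to $t$. We obtain a number $N_j$, independent of $\pi$, with the following property. If

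$$
r\ge2^{-j}\quad\text{and}\quad|z|\max|\psi'|\le b_j/2\tag{5.3}
$$

throughout the $N_j$ iterations beginning with $k_j$, then $t=(-1)^j$ at their end.

*Choice of the plateaus.* Before iteration $k_2$ we have $t=-1$ and $\psi=0$. Only a bounded number of stages have $\epsilon>\epsilon_*$. So Proposition 5.1 gives $\Gamma\le\Gamma_1$ up to the start of iteration $k_2$, for some $\Gamma_1\ge\Gamma_*$ independent of $\pi$.

For $j\ge2$, put $\Gamma_j=(8/\theta)^{N_j}\Gamma_{j-1}$, and choose $\bar\epsilon_j\le\epsilon_*$ such that

$$
\sqrt{\Gamma_j\bar\epsilon_j}\,\max|\psi'|\le b_j/2,\qquad\Gamma_j\bar\epsilon_j\le1/j .
$$

Finally, with $N_1=0$, choose $\pi_j$ so small that more than $N_j+T(\bar\epsilon_{j+1})$ iterations are spent on the $j$th plateau. Then $\epsilon_k\le\bar\epsilon_j$ for all $k\ge k_j$.

*Induction.* Suppose that $\Gamma\le\Gamma_{j-1}$ at the start of iteration $k_j$. During the next $N_j$ iterations we have $\Gamma\le\Gamma_j$, and hence $|z|\le\sqrt{\Gamma_j\bar\epsilon_j}$. Also, $r$ has not yet passed the $j$th plateau. So (5.3) holds, and $t$ reaches $(-1)^j$. It stays there until iteration $k_{j+1}$. In the meantime $\psi=0$, so $\Gamma\le\Gamma_j$ by Proposition 5.1. This completes the induction.

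It follows that $U\le1/j$ from iteration $k_j$ to iteration $k_{j+1}$, so $z,z'\to0$. The variable $t$ crosses $[-1,1]$ infinitely often, with steps that tend to zero. This identifies the set of limit points.

At these points the active constraints are $g$, the bound $r\ge0$, and possibly a bound on $t$. Their gradients are linearly independent. The direction $d=-(e_z+e_{z'})$ is feasible for $X$ and orthogonal to $\nabla g$, and $\nabla f^Td=-\psi(t)$ is negative for $|t|<1/2$. ∎

## 6. Concluding remarks

We have examined whether the convergence theorem for LOG-DFL extends from the updating iterations to the whole sequence.

1. For smooth problems it does not, for any parameter values, even with a single linear inequality.
2. For polynomial problems it does not when $\nu\le3/2$ or $\nu\ge3$ and (1.2) holds. The problem depends on the algorithm parameters, but the starting point needs no fine tuning.
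3. For analytic problems it does when $3/2<\nu<3$, provided that (1.2) holds, the MFCQ holds at the limit points, and Step 3 performs a short poll. This range includes the quadratic penalty.

Two cases remain unsettled. We do not know whether the poll is necessary in Theorem 3.5. The results on analytic problems also do not cover $p(\nu-1)\le2$. In particular, the exponent $\nu=1.1$ used in the experiments of [6] lies outside $(3/2,3)$, but the accompanying value $p=1.1$ does not satisfy (1.2).

The mechanism of Section 4 requires valleys of two different widths. The penalty weight $\epsilon^{1-\nu}$ adopted in [5] gives both terms the same width, so that construction does not apply to it.

## Appendix A. Technical results

We use the curve selection lemma [8] in the following form. If a point $a$ lies in the closure of a semianalytic set, there is an analytic curve, defined near $s=0$, that equals $a$ at $s=0$ and lies in the set for small $s>0$. The next lemma adapts a standard way of deriving Łojasiewicz-type inequalities from it.

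**Lemma A.1.** Let $f,\hat g,h$ be real analytic on an open set containing $X$. Put $\hat L=f+\lambda^T\hat g+\mu^Th$ and

$$
\mathcal R(x,\lambda,\mu)=\Big(\|\nabla_x\hat L\|^2+\sum_\ell(\lambda_\ell\hat g_\ell(x))^2+\|h(x)\|^2\Big)^{1/2}.
$$

If $(x^j,\lambda^j,\mu^j)$ is bounded, $x^j\in X$ and $f(x^j)\to\bar f$, then there is a constant $C$ such that $|f(x^j)-\bar f|\le C\,\mathcal R(x^j,\lambda^j,\mu^j)$ for all large $j$.

*Proof.* Otherwise, along a convergent subsequence, $f(x^j)\ne\bar f$ and $\mathcal R/|f-\bar f|\to0$. The semianalytic set

$$
\{(x,\lambda,\mu,\tau):\ f(x)\ne\bar f,\ \ \mathcal R^2\le\tau^2(f(x)-\bar f)^2\}
$$

then has in its closure a point with $f=\bar f$ and $\tau=0$. Take an analytic curve as above through that point.

Along the curve, $f-\bar f$ vanishes at $s=0$ to a finite order $d\ge1$. Hence $\mathcal R=O(s^{d+1})$, and so $\hat L-f=O(s^{d+1})$. Each $\lambda_\ell$ is analytic in $s$, so $|\dot\lambda_\ell|\le C|\lambda_\ell|/s$ for small $s>0$. Therefore

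$$
\frac{d\hat L}{ds}=\nabla_x\hat L^T\dot x+\dot\lambda^T\hat g+\dot\mu^Th=O(s^d).
$$

Thus $\hat L-\bar f=O(s^{d+1})$, and so $f-\bar f=O(s^{d+1})$. This contradicts the choice of $d$. ∎

It remains to bound the oscillations across the valleys in Section 4. The idea is that a growing oscillation would require stepsizes that increase almost continuously, whereas the linesearch changes them only by discrete factors.

*Proof of Proposition 4.1.* Let $v$ be $v_1$ or $v_2$, and consider steps in the two variables that define it. A step of length $\beta$ changes $v$ by $\pm M\beta/\omega$.

Write $P=\omega\Phi(v)+Q$. The function $Q$ is convex in each of the two variables. Its partial derivatives in them are bounded by a constant $C_Q$ whenever $\rho_-/2\le\rho\le2\rho_+$ and $|z|\le2Z\sigma$. By convexity, an acceptable step from a regular point, taking $v$ to $v'$, satisfies

$$
\Phi(v')\le\Phi(v)+(C_Q/M)\,|v'-v|.\tag{A.1}
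$$

We have $\Phi(v')\ge|v'|/2-1$. So, for large $M$, there is a constant $C_0$ depending only on $\Phi$ and $E$ such that

$$
|v'-v|\le C_0,\qquad\Phi(v')\le\Phi(v)+\Theta,\qquad\text{where }\Theta=C_QC_0/M.\tag{A.2}
$$

We may also assume that $|v-v^*|\le C_0$ whenever $\Phi(v)\le2E$. This proves the bound on the lengths of the moves. It also shows that they are never truncated by the box. Hence every successful linesearch multiplies the tentative stepsize by $\delta^{-j}$ for some integer $j\ge0$.

Let $c_0=\min\{|v-v^*|:\Phi(v)\ge E\}>0$, and consider a regular point with $\Phi(v)\ge E$. By convexity, a step away from $v^*$ increases $\Phi$ by at least $(E/C_0)|v'-v|$. For large $M$ it is not acceptable, by (A.1).

A step toward $v^*$ that does not pass over it satisfies

$$
\Phi(v')\le\Big(1-\frac{|v'-v|}{|v-v^*|}\Big)\Phi(v)\le\Phi(v)-\frac E{C_0}|v'-v|.
$$

It changes $Q/\omega$ by at most $(C_Q/M)|v'-v|$, and $\gamma\beta^2/\omega\le(\gamma C_0/M^2)|v'-v|$. For large $M$ it is therefore acceptable. We obtain three facts at such a point.

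- (a) A linesearch move has $|v'-v|\ge\delta|v-v^*|$. So it either passes over $v^*$ or gives $\Phi(v')\le(1-\delta)\Phi(v)$.
- (b) A linesearch can fail only if its tentative stepsize exceeds $c_0\omega/M$.
- (c) For small $\eta$, a probing move has $|v'-v|\le c_0$ by (4.5), so it does not increase $\Phi$.

Choose an integer $i_0\ge0$ with $\theta^{i_0}C_0\le c_0$. Consider two successive linesearch moves in the same variable, during a period in which $\Phi(v)\ge E$. By (A.2) and (b), at most $i_0$ failures separate them. The ratio of their lengths thus belongs to

$$
\mathcal G=\{\theta^i\delta^{-j}:0\le i\le i_0,\ j\ge0\}.
$$

This set has no finite accumulation point. Choose $\tau\in(0,1/4)$ such that

$$
\mathcal G\cap[(1+4\tau)^{-1},\,1+4\tau]=\{1\},\qquad(1-\delta)(1+4\tau)<1 .
$$

Then take $M$ so large that $2\Theta<\tau E$.

Initially $\Phi(v)\le E$. Suppose that $\Phi(v)$ first exceeds $(1+3\tau)E$ at a point $y^*$ visited no later than $y'$. Let $y_*$ be the successor of the last point before $y^*$ with $\Phi(v)\le E$. By (A.2), $\Phi(v)\le E+\Theta$ at $y_*$, and

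$$
E<\Phi(v)\le(1+4\tau)E\qquad\text{from }y_*\text{ to }y^*.
$$

By (a) and the choice of $\tau$, every linesearch move in the two variables during this period passes over $v^*$.

Let $W(s)$ be the length of the interval $\{\Phi\le s\}$. The function $W$ is strictly increasing and concave, with $W(0)=0$. If a move passes over $v^*$ and the values of $\Phi$ at its endpoints lie in $[s_1,s_2]$, then

$$
W(s_1)\le|v'-v|\le W(s_2).\tag{A.3}
$$

The lengths of all the linesearch moves under consideration therefore differ by a factor of at most $W((1+4\tau)E)/W(E)\le1+4\tau$. By the choice of $\tau$, each of the two variables uses a single length throughout the period. So at most two lengths occur.

On the other hand, for $i=1,2,3$, consider the first move of the period that takes $\Phi(v)$ above $E_i=(1+i\tau)E$. By (c) it is a linesearch move. By (A.2), the values of $\Phi$ at both its endpoints lie in $[E_i-\Theta,E_i+\Theta]$. These three intervals are disjoint, so by (A.3) the three moves have different lengths.

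This contradiction shows that $\Phi(v)\le(1+3\tau)E\le2E$ up to and including $y'$. ∎
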